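\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Every Finite Code Has a\\ Commutatively Prefix Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The commutative equivalence conjecture is now known to be false, even for finite maximal codes. We prove that it becomes true, for every finite code over every finite alphabet, once codewords are grouped into blocks: there is a finite parsing dictionary whose blocks can be turned into a prefix-free code by rearranging the letters of each block. For any $k$, the blocks can be chosen to contain between $k$ and $k+h$ codewords, where $h$ depends only on the code. They cannot always be chosen to contain equally many, since we construct a finite maximal binary code none of whose powers is commutatively equivalent to a prefix-free code. We also obtain a Kraft--McMillan theorem for letter counts, which characterizes the finite multisets of letter counts that are realized by a code after such a grouping.
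\end{abstract}

\section{Introduction}
\subsection{Background on Codes}

Our general reference is~\cite{BPR}. We work over a finite nonempty alphabet $\cA$ of any size.

\begin{notation}
We write $\cA^*$ for the set of finite words and $|w|$ for the length of a word $w$. The letters also serve as commuting variables, and $[w]$ denotes the monomial of $w$; for example, $[abba]=a^2b^2$. For a finite set $C$ of words we put $[C]=\sum_{w\in C}[w]$, and we abbreviate $\sigma=[\cA]$. The set of monomials occurring in $f$ is $\supp f$. Inequalities between polynomials or series are meant coefficientwise.
\end{notation}

\begin{definition}
A \emph{code} is a finite nonempty set $C$ of nonempty words such that no word has two different factorizations into elements of $C$. It is \emph{prefix-free} if none of its words is a proper prefix of another, and \emph{maximal} if no larger code over $\cA$ contains it.
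\end{definition}

As far as lengths are concerned, prefix-free codes are as good as arbitrary ones.

\begin{theorem}[Kraft--McMillan]
For positive integers $l_1,\dots,l_r$, the following are equivalent: they are the word lengths of a code; they satisfy $\sum_i|\cA|^{-l_i}\le1$; they are the word lengths of a prefix-free code.
\end{theorem}

When letters have different costs, one needs to count each letter separately.

\begin{definition}
Codes $C$ and $C'$ are \emph{commutatively equivalent} if $[C]=[C']$. A code is \emph{commutatively prefix} if it is commutatively equivalent to a prefix-free code.
\end{definition}

Carter and Gill~\cite{CG} and Perrin and Sch\"utzenberger~\cite{PS} conjectured that all codes are commutatively prefix. Shor~\cite{Shor} gave a counterexample, and the conjecture survived only for maximal codes; see~\cite{MR,Cordero} for partial results. In December 2026, De Felice, Gilburg, Perrin and Reutenauer~\cite{DGPR} presented a maximal counterexample as well.

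This leaves the question of which form of commutative equivalence does hold for all codes. Kraizberg~\cite{Kraizberg} proposed a weak form, which compares only the sums of $2^{\#_a(w)}$ over the codewords of each length, and he asked how far apart the cardinalities of the two codes must then be. His paper prompted the present one, although its results are not used here. We retain the number of words and all their letter counts, and instead allow several codewords to be encoded together.

\subsection{Extensions and Main Results}

We define the grouping operation for polynomials as well as for codes.

\begin{definition}
A \emph{profile} is a nonzero polynomial $X\in\mathbb N[\cA]$ without constant term. We view $X$ as a finite set of \emph{symbols}, a monomial with coefficient $m$ giving $m$ distinct symbols. A \emph{message} is a finite sequence of symbols, and its monomial is their product.

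A \emph{dictionary} is the set of leaves of a finite tree of messages in which the root (the empty message) is internal, and every internal vertex has one child for each symbol. The sum of the monomials of the leaves is an \emph{extension} of $X$.

If $C$ is a code, we take its words as the symbols. Concatenating the words in each message of a dictionary gives a new code, called an \emph{extension} of $C$.
\end{definition}

For instance, $\{u,vu,vv\}$ is an extension of $\{u,v\}$, and each power $C^k$ with $k\ge1$ is an extension of $C$. Every infinite sequence of codewords splits uniquely into blocks from a given dictionary, so passing to an extension does not change the transmitted letters. Our main result is the following.

\begin{theorem}\label{thm:main}
Every code $C$ has an extension $Y$ that is commutatively prefix. Moreover, $Y$ can be chosen so that $YZ$ is commutatively prefix for every extension $Z$ of $C$. In particular, $YC^k$ is commutatively prefix for all $k\ge0$.
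\end{theorem}

\begin{remark}
For suitable letter costs and source probabilities, the code of~\cite{DGPR} is strictly cheaper than every prefix-free code. By Theorem~\ref{thm:main}, such an advantage disappears exactly after a finite grouping. A single prefix-free code gives each block the same cost as $C$ does, for all letter costs at once.
\end{remark}

Theorem~\ref{thm:main} is part of a Kraft--McMillan theorem for profiles. Let $X$ be a profile of degree $d$, with homogeneous parts $X^{(i)}$. Its \emph{deficiency} is the homogeneous polynomial
\[
\Delta=\Delta_X=\sigma^d-\sum_{i=1}^d X^{(i)}\sigma^{d-i},
\]
which equals $1-X$ wherever $\sigma=1$. Given a nonempty $B\subseteq\cA$, expand any polynomial as $f=\sum_\mu \mu f_{B,\mu}$, where $\mu$ runs over the monomials in $\cA\setminus B$ and $f_{B,\mu}\in\mathbb R[B]$. We put $f_B=f_{B,1}$. We call $\mu$ \emph{$B$-minimal} for $f$ if $f_{B,\mu}\ne0$, while $f_{B,\nu}=0$ for every proper divisor $\nu$ of $\mu$.

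\begin{definition}
A profile $X$ is \emph{admissible} if the following hold for every nonempty $B\subseteq\cA$.
\begin{enumerate}
\item[(C1)] If $\mu$ is $B$-minimal for $\Delta$, then $\Delta_{B,\mu}$ is positive at all points with positive coordinates.
\item[(C2)] If $\Delta_B=0$, then the multiplicative group $\Lambda_B$ generated by $\supp X_B$ contains $b/a$ for all $a,b\in B$.
\end{enumerate}
\end{definition}

Over the alphabet $\{a,b\}$ this says that either $X(p,1-p)<1$ for all $0<p<1$, or $X(p,1-p)=1$ identically and $b/a$ lies in the group generated by $\supp X$.

\begin{theorem}\label{thm:kraft}
For a profile $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some extension of $X$ is the profile of a code.
\item[(ii)] $X$ is admissible.
\item[(iii)] $X$ has an extension $Y$ such that $Y$, and $YZ$ for every extension $Z$ of $X$, are profiles of prefix-free codes.
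\end{enumerate}
\end{theorem}

Finally, the factor $Y$ in $YC^k$ cannot be dropped, however large $k$ is. This strengthens the theorem of~\cite{DGPR}.

\begin{theorem}\label{thm:powers}
There is a finite maximal code $C$ over a two-letter alphabet such that $C^k$ is not commutatively prefix for any $k\ge1$.
\end{theorem}

The positive results use ideas from the theory of positive polynomials, due to P\'olya and Handelman (see~\cite{CPR,Handelman}), and we prove the statements that we need. Marcus and Tuncel~\cite{MT} applied that theory in a similar spirit to codings of Markov chains. The proof of Theorem~\ref{thm:powers} adapts a device from~\cite{DGPR} and relies on a theorem of Reutenauer~\cite{Reutenauer}.

\section{Proofs of Main Results}
\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:kraft}}

We first record two properties of extensions. If $Y$ is an extension of $X$, and $T$ is the sum of the monomials of the internal vertices of its tree, then
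\begin{equation}\label{eq:tree}
1-Y=(1-X)T,\qquad T\in\mathbb N[\cA],\qquad T(0)=1.
\end{equation}
If $U+V$ and $Z$ are extensions of $X$, with $U,V\in\mathbb N[\cA]$, then so is $UZ+V$: attach the tree of $Z$ at the leaves counted by $U$. In particular, a product of extensions is an extension.

For a profile $X$, define the power series
\[
S_X=\frac{1-X}{1-\sigma}.
\]
The following criterion is classical (see~\cite{CG} and~\cite[Theorem 14.6.4]{BPR}).

\begin{lemma}\label{lem:criterion}
A profile $X$ is the profile of a prefix-free code if and only if $S_X\ge0$.
\end{lemma}

\begin{proof}
For a prefix-free set $C$, the coefficient of $\mu$ in $(1-[C])/(1-\sigma)$ counts the words with monomial $\mu$ that have no prefix in $C$. This gives necessity. Conversely, suppose the terms of $X$ of degree less than $j$ have been realized by a prefix-free set. For $\mu$ of degree $j$, the number of words still available is the coefficient of $\mu$ in $S_X+X$. If $S_X\ge0$, we can therefore realize the terms of degree $j$ as well.
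\end{proof}

\begin{lemma}\label{lem:codes}
The profile $X=[C]$ of a code $C$ is admissible.
\end{lemma}

\begin{proof}
We use the flower automaton of $C$. It consists of a state $0$ and, for each codeword, a cycle through $0$ labelled by that word; the cycles are otherwise disjoint. Let $M(w)_{ij}$ count the paths from $i$ to $j$ labelled $w$. Then $M(uv)=M(u)M(v)$, and all entries are $0$ or $1$ because $C$ is a code. Cutting paths at their first and last visits to $0$ gives
\begin{equation}\label{eq:flower}
\sum_{w\in\cA^*}[w]M(w)=F+\frac{r\ell}{1-X}.
\end{equation}
Here the matrix $F$, the column $r$ and the row $\ell$ have entries in $\mathbb N[\cA]$, and $\ell r=1+\sum_{w\in C}(|w|-1)[w]$.

Fix a nonempty $B\subseteq\cA$. By a \emph{distribution} we mean a probability vector $\pi$ on $\cA$ with support $B$. For a word $w$, let $\pi(w)$ be the product of the probabilities of its letters in $B$, and let $\nu(w)$ be the monomial of its other letters. The series~\eqref{eq:flower} converges at $z\pi$ for $0\le z<1$, and its $(0,0)$ entry is $\sum_kX^k$. Hence $X(\pi)\le1$. If the inequality is strict for every distribution, then $1$ is the only $B$-minimal monomial, (C1) holds, and (C2) is vacuous. So assume that $X(\pi)=1$ for some distribution $\pi$.

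\medskip\noindent
\emph{Step 1: defective words.} Put $m=\ell(\pi)r(\pi)=\sum_{w\in C\cap B^*}|w|\pi(w)>0$. Then $(1-X(z\pi))/(1-z)\to m$ as $z\uparrow1$, so
\[
\Pi:=\lim_{z\uparrow1}\,(1-z)\sum_{u\in B^*}z^{|u|}\pi(u)M(u)=\frac{r(\pi)\ell(\pi)}{m}.
\]
Thus $\Pi$ is a projection of rank one, and a convex combination of the matrices $M(u)$ with $u\in B^*$. It is unchanged by multiplication on either side by $\sum_{b\in B}\pi(b)M(b)$.

Define $\varphi_\pi(w)=\tr(\Pi M(w))\ge0$. The matrix $(\Pi M(w)\Pi)^k=\varphi_\pi(w)^k\Pi$ is a convex combination of $0$--$1$ matrices for every $k$. Therefore $\varphi_\pi(w)\le1$. We also have
\begin{equation}\label{eq:harmonic}
\varphi_\pi(w)=\sum_{b\in B}\pi(b)\varphi_\pi(bw)=\sum_{b\in B}\pi(b)\varphi_\pi(wb).
\end{equation}
So $\varphi_\pi(w)=1$ implies $\varphi_\pi(uwv)=1$ for all $u,v\in B^*$. Since $\tr\Pi=1$, we get $\varphi_\pi(u)=1$, and in particular $M(u)\ne0$, for all $u\in B^*$.

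Let $\pi'$ be another distribution. The sum $\sum_{u\in B^*}z^{|u|}\pi'(u)\varphi_\pi(u)=1/(1-z)$ is unbounded as $z\uparrow1$, so~\eqref{eq:flower} forces $X(\pi')=1$. Hence $\Delta_B=0$, and $\pi'$ has its own projection $\Pi'$. We have $\tr(\Pi\Pi')=1$, since this is an average of values $\varphi_\pi(u)$ with $u\in B^*$. Likewise, if $\varphi_\pi(w)=1$, then
\[
1=\tr\bigl(\Pi\,\Pi'M(w)\Pi'\bigr)=\varphi_{\pi'}(w)\tr(\Pi\Pi')=\varphi_{\pi'}(w).
\]
Call $w$ \emph{defective} if $\varphi_\pi(w)<1$. We have shown that this notion does not depend on the distribution.

\medskip\noindent
\emph{Step 2: condition} (C2). Since $\Delta_B=0$, the code contains a power of each letter of $B$. The group of Laurent monomials in $B$ modulo $\Lambda_B$ is therefore finite, say $\{g_1,\dots,g_s\}$. Suppose that $a,b\in B$ have different classes. Choosing $a$ or $b$ one letter at a time, we can build a word $u=u_1\cdots u_s$, with $|u_j|=d=\deg X$, such that no prefix of $u$ whose last letter lies in $u_j$ has class $g_j$.

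Since $M(u)\ne0$, some path is labelled $u$. It visits $0$ after some letter of each $u_j$. Consecutive visits are separated by words of $C\cap B^*$, so all the corresponding prefixes have the same class. This class differs from every $g_j$, a contradiction.

\medskip\noindent
\emph{Step 3: condition} (C1). Let $\mu_0$ be $B$-minimal for $\Delta$; note that $\mu_0\ne1$. Consider a divisor $\mu\ne1$ of $\mu_0$ such that no proper divisor of $\mu$ equals $\nu(w)$ for a defective word $w$. We claim that, for every distribution $\pi$,
\begin{equation}\label{eq:claim}
\Delta_{B,\mu}(\pi)\ge0,\quad\text{with strict inequality iff $\mu=\nu(w)$ for some defective $w$.}
\end{equation}

Work in the finite-dimensional quotient of $\mathbb R[\cA\setminus B]$ by the monomials that do not divide $\mu$. Put $\eta=\sum_{c\notin B}c$, so that $\mu\eta=0$. Let $\xi$ be the point with coordinates $\xi_b=(1-\eta)\pi(b)$ for $b\in B$ and $\xi_c=c$ for $c\notin B$. Then $\sigma(\xi)=1$, and the minimality of $\mu_0$ gives
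\[
1-X(\xi)=\Delta(\xi)=\mu\,\Delta_{B,\mu}(\pi).
\]
By the choice of $\mu$,
\[
\sum_{w}z^{|w|}[w](\xi)\,\varphi_\pi(w)=\frac1{1-z}-\mu\Psi(z),
\qquad
\Psi(z)=\sum_{\nu(w)=\mu}z^{|w|}\pi(w)\bigl(1-\varphi_\pi(w)\bigr).
\]
The coefficients of $\Psi$ grow at most polynomially. By~\eqref{eq:harmonic}, $\Psi(z)=\kappa(z)/(1-z)^2$, where $\kappa$ is the same sum restricted to the words that begin and end outside $B$.

By~\eqref{eq:flower}, multiplying the identity above by $1-X(z\xi)$ gives a polynomial in $z$. Since $\mu X(z\xi)=\mu X(z\pi)$, this polynomial is
\[
\frac{1-X(z\xi)}{1-z}-\mu\,\kappa(z)\,\frac{1-X(z\pi)}{(1-z)^2}.
\]
Multiplying by $1-z$ and letting $z\uparrow1$, we obtain $\Delta_{B,\mu}(\pi)=m\lim_{z\uparrow1}\kappa(z)$. The series $\kappa$ has nonnegative coefficients, and it is nonzero exactly when $\Psi$ is. This proves~\eqref{eq:claim}.

Suppose some proper divisor of $\mu_0$ equals $\nu(w)$ for a defective $w$, and take a minimal such divisor $\mu$. Then $\mu\ne1$ by Step~1, and~\eqref{eq:claim} gives $\Delta_{B,\mu}\ne0$, contrary to the minimality of $\mu_0$. Hence~\eqref{eq:claim} applies to $\mu_0$ itself. The homogeneous polynomial $\Delta_{B,\mu_0}$ is nonzero at some distribution, so $\mu_0=\nu(w)$ for some defective $w$. It is then positive at every distribution, as required.
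\end{proof}

The next lemma is a form of P\'olya's theorem with zeros; compare~\cite{CPR}.

\begin{lemma}\label{lem:polya}
If {\rm(C1)} holds for every nonempty $B$, then $\Delta\sigma^m\ge0$ for all large $m$.
\end{lemma}

\begin{proof}
Write $\Delta=\sum_g\delta_g\,g$. For monomials $\tau,g$ with exponents $\tau_a,g_a$, put
\[
(\tau)_g=\prod_a\tau_a(\tau_a-1)\cdots(\tau_a-g_a+1).
\]
If $\tau$ has degree $n\ge d$, its coefficient in $\Delta\sigma^{n-d}$ is a positive multiple of $\sum_g\delta_g(\tau)_g$. Suppose this is negative along a sequence with $n\to\infty$. Passing to a subsequence, we may assume that $(\tau_a/n)_a$ tends to a probability vector $\pi$, with support $B$. Then
\[
n^{-d}\sum_g\delta_g(\tau)_g=\sum_{\mu:\ \Delta_{B,\mu}\ne0}t_\mu\bigl(\Delta_{B,\mu}(\pi)+o(1)\bigr),
\qquad t_\mu=\frac{(\tau)_\mu}{n^{\deg\mu}}\ge0.
\]
If $\nu$ properly divides $\mu$, then $t_\mu\le o(1)\,t_\nu$. So the sum is at least $\sum t_\mu(\Delta_{B,\mu}(\pi)-o(1))$, taken over the $B$-minimal $\mu$. By (C1) this is eventually nonnegative, a contradiction.
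\end{proof}

For the next three lemmas, let $X$ be an admissible profile with $\Delta=0$, and write $S=S_X$. The homogeneous parts of $S$ satisfy $S^{(j)}=0$ for $j\ge d$, and $S^{(j)}\sigma^{d-j}=\sum_{i>j}X^{(i)}\sigma^{d-i}$ for $j<d$. Thus $S$ is a polynomial, and
\begin{equation}\label{eq:Ssigma}
S\sigma^d\ge0.
\end{equation}
Evaluating $X=1$ at the vertices of the simplex shows that for each letter $a$ there is an $n_a\ge1$ with
\[
X_{\{a\}}=a^{n_a},\qquad S_{\{a\}}=1+a+\dots+a^{n_a-1}.
\]
For $c\ne a$, differentiating $X=1$ along the edge $a=1-t$, $c=t$ at $t=0$ shows that $X$ contains a monomial of the form $ca^j$.

Our aim is an extension $D$ with $SD\ge0$. We first look for multipliers of $S$ that need not come from trees.

\begin{definition}
A nonzero real Laurent polynomial $G\ge0$ is \emph{good} if $SG$ has a strictly positive coefficient at every monomial of $\supp S\cdot\supp G$.
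\end{definition}

If $G$ is good, then $SG\ge0$. A sum of good polynomials is good, and so is the product of a good polynomial with any nonzero Laurent polynomial $W\ge0$.

\begin{lemma}\label{lem:full}
Let $B\subseteq\cA$ be nonempty. For all large $m$, the polynomial $S_B\sigma_B^m$ has a positive coefficient at every monomial of $\supp S_B\cdot\supp\sigma_B^m$.
\end{lemma}

\begin{proof}
Put $f=S_B\sigma_B^d$, so that $f\ge0$ by~\eqref{eq:Ssigma}. Fix $a\in B$ and $e\in\supp S_B$. Expanding
\[
S_B=f\,a^{-d}\Bigl(1+\sum_{b\in B\setminus\{a\}}b/a\Bigr)^{-d}
\]
as a series shows that $ea^{d+j}=e'\nu$, with $e'\in\supp f$ and $\nu$ a monomial in $B$ of some degree $j$. So $ea^{d+j}$ occurs in $f\sigma_B^j=S_B\sigma_B^{d+j}$. Hence there is an $m_0\ge d$ such that $ea^{m_0}$ occurs in $S_B\sigma_B^{m_0}\ge0$ for all $e$ and $a$. For $m\ge|B|m_0$, every monomial of $\sigma_B^m$ is divisible by some $a^{m_0}$, and the claim follows.
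\end{proof}

Let $\Gamma$ be the monoid generated by $\supp X$, that is, the set of monomials of messages. Once $B$ is fixed, the \emph{height} of a monomial is its total degree in the letters outside $B$.

\begin{lemma}\label{lem:good}
For every nonempty $B\subseteq\cA$ there is a good polynomial $G^B$, with support in $\Gamma\Lambda_B$, whose part of height zero is nonzero. If $|B|=1$, this part can be taken to be $1$.
\end{lemma}

\begin{proof}
We use downward induction on $|B|$. Fix $a\in B$, write $n=n_a$, and put $H=(\sigma_B/a)^m$ with $m$ as in Lemma~\ref{lem:full}. Then $1\in\supp H$, and $\supp H\subseteq\Lambda_B$ by (C2). If $B=\cA$, take $G^B=H$.

Otherwise, choose $\beta_c=ca^{j_c}\in\supp X$ for each $c\notin B$. In the rest of the proof, monomials may have negative exponents in $B$ but not outside $B$. The group $\Lambda_B$ contains $a^n$ and every $b/a$ with $b\in B$. It therefore contains the $n$th power of every monomial of height zero, and every monomial $\tau$ can be written as
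\[
\tau=a^i\,g(\tau),\qquad 0\le i<n,\qquad g(\tau)\in\Lambda_B\prod_{c\notin B}\beta_c^{\tau_c}.
\]
Say that $\tau$ is \emph{covered} by $G$ if $G$ is good, all monomials of $G$ lie in $\Gamma\Lambda_B$ and have positive height, and $\tau$ occurs in $SG$. Since $a^i\in\supp S$, the last requirement holds whenever $g(\tau)\in\supp G$.

\medskip\noindent
\emph{Monomials of large height are covered.} Fix $c\notin B$. Multiply $G^{B\cup\{c\}}$ by $\beta_c$ and by a high power of the product of the monomials of $X_{B\cup\{c\}}$. The result is a good polynomial $G'$, with support in $\beta_c\Gamma$, that contains a monomial $y$ involving only letters of $B\cup\{c\}$. Let $e$ be the exponent of $c$ in $y$. Then $(\beta_c^e/y)^n\in\Lambda_B$, so $\beta_c^{ne}/y\in\Gamma\Lambda_B$. If $\tau_c\ge ne$, it follows that $g(\tau)/y\in\Gamma\Lambda_B$, and $(g(\tau)/y)\,G'$ covers $\tau$. A monomial of sufficiently large height satisfies this inequality for some $c$.

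\medskip\noindent
\emph{Descent.} Let $h\ge0$, and suppose that all monomials of height greater than $h$ are covered. Let $g\in\Gamma\Lambda_B$ have height $h$. By Lemma~\ref{lem:full}, $SgH$ is positive at all monomials of height $h$ in $\supp S\cdot\supp(gH)$. The finitely many other monomials of this set have greater height. Let $W$ be a sum of polynomials covering them. For large $\lambda$, the polynomial
\[
gH+\lambda W
\]
is good, has support in $\Gamma\Lambda_B$, and contains $g$. If $h\ge1$, taking $g=g(\tau)$ shows that every $\tau$ of height $h$ is covered. We may thus descend to $h=0$, where $g=1$ gives $G^B$. Its part of height zero is $H$, which is $1$ when $|B|=1$.
\end{proof}

A dictionary contains exactly one message made up only of the symbol $a^{n_a}$. The last assertion of Lemma~\ref{lem:good} is what allows us to fit $G^{\{a\}}$ into a tree.

\begin{lemma}\label{lem:multiplier}
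There is an extension $D$ of $X$ with $SD\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: one tree for each letter.} Fix $a\in\cA$, let $z$ be the symbol $a^{n_a}$, and write $\supp G^{\{a\}}=\{1,g_1,\dots,g_s\}$. Each $g_i$ lies in $\Gamma z^{\mathbb Z}$ and involves a letter other than $a$. For large $m>s$, each $g_iz^m$ is therefore the monomial of a message containing at least $s$ copies of $z$ and at least one other symbol. Reorder this message so that it begins with exactly $i$ copies of $z$.

Among these $s$ messages and $z^m$, none is a prefix of another. Taking their proper prefixes as internal vertices, we get a dictionary containing all of them. Thus $X$ has an extension $U_a+V_a$, with $U_a,V_a\in\mathbb N[\cA]$, in which $U_a$ has the same support as the good polynomial $z^mG^{\{a\}}$. In particular, $U_a$ contains a power of $a$.

\medskip\noindent
\emph{Step 2: the vertices.} Choose $N>\max_a\deg(U_a+V_a)$ and form the extension
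\[
E=\prod_{a\in\cA}\bigl(U_aX^N+V_a\bigr)\bigl(U_a+V_aX^N\bigr).
\]
We identify monomials with their exponent vectors. We claim that for each vertex $v$ of the convex hull of $\supp E$ there is a good $G_v$ with $v\in\supp G_v\subseteq\supp E$.

Give the letters real weights, extended additively to monomials, so that $v$ is the unique heaviest monomial of $E$. Let $a$ be a heaviest letter, of weight $\alpha$. The suitable weights form an open set, so we may assume $\alpha\ne0$.
\begin{itemize}
\item If $\alpha>0$, then $U_aX^N$ contains a power of $a$ of weight at least $N\alpha$, while all monomials of $V_a$ have smaller weight.
\item If $\alpha<0$, then $U_a$ contains a power of $a$ of weight greater than $N\alpha$, while all monomials of $V_aX^N$ have weight at most $N\alpha$.
\end{itemize}
Now $v$ is a product of heaviest monomials of the factors of $E$. In either case, then, $v\in\supp(U_aW)$ for some $W\ge0$ with $U_aW\le E$. We may take $G_v=z^mG^{\{a\}}W$.

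\medskip\noindent
\emph{Step 3: a high power.} Each point of $\supp E$ is a rational convex combination of vertices. So there is a $q\ge1$ such that $g^q$ is a product of $q$ vertices for every $g\in\supp E$. Let $k=q\,|\supp E|$. A product of $k$ monomials of $E$ repeats some factor $q$ times, and hence lies in $v\cdot\supp E^{k-1}$ for some vertex $v$. Therefore $G=\varepsilon E^{k-1}\sum_vG_v$ is good and has the same support as $E^k$, for any $\varepsilon>0$.

It remains to use that eventual positivity depends only on the support of the multiplier, a principle due to Handelman~\cite{Handelman}. Choose $\varepsilon$ so small that $R=E^k-G\ge0$. Then
\[
SE^{kj}=R^{j-1}(SR+jSG)+\sum_{i=2}^j\binom ji(SG)\,G^{i-1}R^{j-i}.
\]
Since $G$ is good and $\supp R\subseteq\supp G$, we have $SR+jSG\ge0$ for large $j$. So $D=E^{kj}$ has the required property.
\end{proof}

We can now prove Theorem~\ref{thm:kraft}. The implication (iii)$\Rightarrow$(i) is immediate.

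\medskip\noindent
\textbf{(i)$\Rightarrow$(ii).} Let the extension $Y$ be the profile of a code, so that $Y$ is admissible by Lemma~\ref{lem:codes}. Homogenizing~\eqref{eq:tree} with powers of $\sigma$ gives $\Delta_Y=\Delta_X\widehat T$, where $\widehat T\ge\sigma^{\deg T}$. Hence $\widehat T_B$ is positive at positive points. If $\mu$ is $B$-minimal for $\Delta_X$, then it is $B$-minimal for $\Delta_Y$, and $(\Delta_Y)_{B,\mu}=(\Delta_X)_{B,\mu}\widehat T_B$. This gives (C1) for $X$. If $(\Delta_X)_B=0$, then $(\Delta_Y)_B=0$, and (C2) for $X$ follows because the monomials of $Y_B$ are products of monomials of $X_B$.

\medskip\noindent
\textbf{(ii)$\Rightarrow$(iii) when $\Delta=0$.} Take $D$ from Lemma~\ref{lem:multiplier}, write $1-D=(1-X)T$, and let $Y=D^t$ with $t>\deg(ST)$. Then
\[
S_Y=ST(1+D+\dots+D^{t-1})\ge ST,
\]
so $S_Y$ has no negative coefficient in degrees at least $t$. In smaller degrees it agrees with $1/(1-\sigma)$. Hence $S_Y\ge0$. If $Z$ is an extension, with $1-Z=(1-X)T'$, then
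\[
S_{YZ}=S_Y+(SY)\,T'\ge0,
\]
because $SY=(SD)D^{t-1}\ge0$. Lemma~\ref{lem:criterion} now gives (iii).

\medskip\noindent
\textbf{(ii)$\Rightarrow$(iii) in general.} By Lemma~\ref{lem:polya}, choose $m$ with $\Delta\sigma^m\ge0$, and put
\[
X'=X+\Delta\sigma^{m+1}.
\]
This is a profile of deficiency zero, so it satisfies (C1) vacuously. If $\Delta_B=0$, it inherits (C2) for $B$ from $X$. If $\Delta_B\ne0$, take a monomial $g$ of $\Delta_B\sigma_B^m$. Then $gb\in\supp X'_B$ for all $b\in B$, and (C2) holds again.

Let $Y'$ be the extension of $X'$ supplied by the previous case. The messages of its dictionary that use only symbols of $X$ form a dictionary for $X$, and give an extension $Y\le Y'$. Any extension $Z$ of $X$ satisfies $Z\le Z'$, where $Z'$ is the extension of $X'$ with the same internal vertices. Therefore $S_Y\ge S_{Y'}\ge0$ and $S_{YZ}\ge S_{Y'Z'}\ge0$. This completes the proof of Theorem~\ref{thm:kraft}.

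\medskip
Theorem~\ref{thm:main} is the implication (i)$\Rightarrow$(iii) for $X=[C]$, which is an extension of itself. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:powers}}

We use the following part of Reutenauer's factorization theorem~\cite{Reutenauer}; see also~\cite[Chapter 14]{BPR}.

\begin{theorem}[Reutenauer]\label{thm:reut}
Let $P,Q$ be integer polynomials in noncommuting letters, and let $A$ be the sum of the letters. If $1+P(A-1)Q$ has nonnegative coefficients and no constant term, then it is the sum of the words of a finite maximal code.
\end{theorem}

We work over seven letters first, and pass to two letters afterwards. The code of~\cite{DGPR} has $Q=U+(H-1)w$, where the negative term $-w$ is compensated in the product. The polynomial $G$ below is a variant of that device. We apply it several times, in order to cancel one particular coefficient near a vertex of the Newton polygon.

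\medskip
Let $A$ be the sum of seven noncommuting letters, three of which are called $a,b,c$. Put $x=aab$ and $y=cab$, and define
\begin{align*}
E&=Aab, & K&=b+Ab+abb,\\
N&=1+bA+bab, & G&=(KA-1)ab,\\
R&=NE+yx+(1+bab+y)xy, & U&=1+A+aa+ab,\\
P&=1+bA+R, & Q&=U+G\,(1+xy+acb\,x)\,aaa.
\end{align*}

\begin{lemma}\label{lem:nonneg}
The polynomial $W=1+P(A-1)Q$ has nonnegative coefficients and no constant term.
\end{lemma}

\begin{proof}
The constant terms of $P$ and $Q$ are $1$, so that of $W$ is $0$. The words listed in $R$ are distinct, and each is a word of $P$ followed by a word of $E$. Thus $R\le PE$. Since
\[
1+(A-1)U=A^2-aa-ab+Aaa+E\ge bA+E+aaa,
\]
we obtain
\begin{equation}\label{eq:base}
1+P(A-1)U\ \ge\ P(bA+E+aaa)-bA-R\ \ge\ P\,aaa.
\end{equation}

Next put $J=A^2b-E-abb$. Then $J\ge acb+(bAb-bab)$, and $(A-1)K=E(1+b)+J-b$. Hence
\[
(A-1)G=\bigl((E-1)(1+b)+J\bigr)E+ab.
\]
We have $P(E-1)=(PE-R)-(1+bA)$ and $(1+bA)(1+b)=N+b+(bAb-bab)$. Therefore
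\[
P(A-1)G=(PE-R)(1+b)E+\bigl(PJ-(bAb-bab)\bigr)E+(P-bA)ab-NE,
\]
and in particular
\begin{equation}\label{eq:gadget}
P(A-1)G\ \ge\ (PE-R)E+P\,acb\,E-NE\ \ge\ -NE.
\end{equation}

Apply the first bound in~\eqref{eq:gadget} to the term $G\,aaa$ of $Q$, and the second to the other two terms involving $G$. Together with~\eqref{eq:base}, this gives
\[
W\ge\Bigl(\bigl((P-NE)+(PE-R)E-NE\,xy\bigr)+\bigl(P\,acb\,E-NE\,acb\,x\bigr)\Bigr)aaa.
\]
The second inner bracket is nonnegative because $NE\le P$ and $x\le E$. For the first, let $w$ be a word of $NE$. If $w$ is $bab$ or $y$, then $wxy$ occurs in $P-NE$. Otherwise $wx$ occurs in $PE$ but not in $R$, since the words of $R$ ending in $x$ are those of $(N+y)x$. In that case $wxy$ occurs in $(PE-R)E$. So $W\ge0$.
\end{proof}

Now pass to the alphabet $\{p,q\}$ by substituting
\[
a\mapsto ppp,\qquad c\mapsto ppq,\qquad b\mapsto qqqq,
\]
and sending the other four letters to $pq$, $qp$, $qqp$ and $qqqp$. The image of $A-1$ is
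\[
(1+p+pp+q+qq+qqq)(p+q-1).
\]
By Lemma~\ref{lem:nonneg} and Theorem~\ref{thm:reut}, the image of $W$ is the sum of the words of a finite maximal code $C\subseteq\{p,q\}^*$. We show that $S_{[C]^k}$ has a negative coefficient for every $k\ge1$.

\medskip
From now on $p$ and $q$ commute, and all the polynomials above stand for their images. Give $p$ weight $2$ and $q$ weight $-3$. Then $a$, $c$ and $b$ have weights $6$, $1$ and $-12$, and the other four letters have weight at most $-1$. Put
\[
t=a^2b=p^6q^4,\qquad \gamma=c/a=q/p,
\]
of weights $0$ and $-5$. We compute in the ring of series in Laurent monomials of weight at most $0$, with finitely many terms of each weight. The sign $\equiv$ denotes equality up to terms of weight at most $-6$.

We have $A/a\equiv1+\gamma$, while $\gamma^2$, $1/a$, $b$, $ab$ and $bA$ are all $\equiv0$. Also $x=t$ and $y=acb=\gamma t$. It follows that $N\equiv1$, $E\equiv t(1+\gamma)$, $KA\equiv t(1+2\gamma)$ and $U/a^2\equiv1$. Hence
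\begin{align*}
P&\equiv1+t+\gamma(t+2t^2),\\
Q/a^2&\equiv1+t\,(t-1+2\gamma t)(1+2\gamma t^2)\equiv(1-t+t^2)(1+2\gamma t^2).
\end{align*}
Multiplying these by $(A-1)/a\equiv1+\gamma$ gives
\[
[C]/a^3\equiv1+t^3+\gamma f(t),
\]
where
\[
f(t)=(1+t^3)(1+2t^2)+(t+2t^2)(1-t+t^2)=1+t+3t^2+2t^4+2t^5.
\]
The construction was arranged so that no positive power of $t^3$ occurs in $f$.

Since $p+q-1=p(1-p^{-1}+\gamma)$, we get
\[
\frac{p\,S_{[C]^k}}{a^{3k}}=\frac{([C]^k-1)/a^{3k}}{1-p^{-1}+\gamma}
\equiv\Bigl((1+t^3)^k+k\gamma(1+t^3)^{k-1}f(t)\Bigr)\bigl(1+p^{-1}+p^{-2}-\gamma\bigr).
\]
The part of weight $-5$ is
\[
\gamma\Bigl(k(1+t^3)^{k-1}f(t)-(1+t^3)^k\Bigr).
\]
The polynomial $(1+t^3)^{k-1}f(t)$ has no term $t^{3k}$, so the coefficient of $\gamma t^{3k}$ is $-1$. In other words, $p^{27k-2}q^{12k+1}$ has coefficient $-1$ in $S_{[C]^k}$. By Lemma~\ref{lem:criterion}, $C^k$ is not commutatively prefix. \hfill$\blacksquare$

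\section{Further Discussion}

Condition (C2) cannot be omitted from Theorem~\ref{thm:kraft}. The profile $a^3+3ab+b^3$ equals $1$ on the line $a+b=1$, so it satisfies the Kraft inequality, with equality, for all letter probabilities. However, each of its monomials $a^ib^j$ has $i\equiv j\pmod 3$, so the group they generate does not contain $b/a$. No extension of this profile is the profile of a code.

\medskip
Lemmas~\ref{lem:codes} and~\ref{lem:polya} also give a second way to make a code commutatively prefix: for every code $C$, the code $C\cA^m$ is commutatively prefix for all large $m$. Indeed,
\[
S_{[C]\sigma^m}=1+\sigma+\dots+\sigma^{m-1}+\sigma^mS_{[C]},
\]
and each homogeneous part of $S_{[C]}$ is a power of $\sigma$ multiplied either by $1$ or by the deficiency of one of the finitely many codes $\{w\in C:|w|\le j\}$.

\medskip
Two quantitative questions remain. First, an extension $Y$ that is commutatively prefix can be found by exhaustive search, but we have not bounded its size. How deep must its dictionary be, in terms of the longest word of $C$? Second, one may ask how much is lost when no grouping is allowed. Is there an absolute constant $r$ such that every code is a union of at most $r$ commutatively prefix codes?

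\begin{thebibliography}{99}

\bibitem{BPR} J. Berstel, D. Perrin, C. Reutenauer. \emph{Codes and Automata}. Encyclopedia of Mathematics and its Applications 129, Cambridge University Press (2009).

\bibitem{CG} L. Carter, J. Gill. Conjectures on uniquely decipherable codes. \emph{IEEE Trans. Inform. Theory} 20 (1974) 394--396.

\bibitem{CPR} M. Castle, V. Powers, B. Reznick. P\'olya's theorem with zeros. \emph{J. Symbolic Comput.} 46 (2011) 1039--1048.

\bibitem{Cordero} C. Cordero. Factorizations of cyclic groups and bayonet codes. arXiv:2301.13566 (2023).

\bibitem{DGPR} C. De Felice, E. Gilburg, D. Perrin, C. Reutenauer. Some results on finite maximal codes. arXiv:2612.42700 (2026).

\bibitem{Handelman} D. Handelman. Deciding eventual positivity of polynomials. \emph{Ergodic Theory Dynam. Systems} 6 (1986) 57--79.

\bibitem{Kraizberg} D. Kraizberg. A weak structural form of commutative equivalence in finite codes. arXiv:2603.27656 (2026).

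\bibitem{MT} B. Marcus, S. Tuncel. Powers of positive polynomials and codings of Markov chains onto Bernoulli shifts. \emph{Electron. Res. Announc. Amer. Math. Soc.} 5 (1999) 91--101.

\bibitem{MR} S. Mauceri, A. Restivo. A family of codes commutatively equivalent to prefix codes. \emph{Inform. Process. Lett.} 12 (1981) 1--4.

\bibitem{PS} D. Perrin, M.-P. Sch\"utzenberger. Un probl\`eme \'el\'ementaire de la th\'eorie de l'information. In \emph{Th\'eorie de l'Information}, Colloques Internationaux du CNRS 276 (1977) 249--260.

\bibitem{Reutenauer} C. Reutenauer. Noncommutative factorization of variable-length codes. \emph{J. Pure Appl. Algebra} 36 (1985) 167--186.

\bibitem{Shor} P. W. Shor. A counterexample to the triangle conjecture. \emph{J. Combin. Theory Ser. A} 38 (1985) 110--112.

\end{thebibliography}

\end{document}
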